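\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{Signal Recovery in Unions of Subspaces: Sharp Lower Bounds\\
for Every Arrangement and Every Measurement Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider signals built from $k$ out of $M$ known subspaces of dimension $B$. When the subspaces are large and perpendicular, atomic norm minimization (the group lasso) recovers one such signal from about $2kB$ Gaussian measurements, and all of them from about $4kB$. Both numbers are twice what exhaustive search needs. We ask whether a better arrangement of the subspaces, or a better measurement matrix, can reduce this factor of two, and we show that neither can. Every matrix with which the group lasso recovers all signals has at least $(4-o(1))kB$ rows as $k$ and $M/k$ grow, uniformly in $B$. Every matrix with which it recovers a random signal with probability tending to one has at least $(2-k/M-o(1))kB$ rows. Both bounds are attained when $B\gg\log(M/k)$, so in this regime perpendicular subspaces with Gaussian measurements are optimal among all designs, including the constant. The first bound extends to every convex regularizer that is invariant under permuting and rotating the blocks. The proof combines an Alon--Boppana type inequality with an information theoretic decoupling argument.
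\end{abstract}

\section{Introduction}

Many signals are sums of a few components, each taken from a known subspace. The components may be the occupied bands of a spectrum, the active pathways of a gene network, or the corrupted packets of a transmission. Suppose there are $M$ candidate subspaces of dimension $B$, of which $k$ are active. If computation is free, $kB+1$ generic linear measurements determine a given signal, and $2kB$ determine every signal \cite{ludo,bludav}. The standard tractable decoder minimizes the sum of the Euclidean norms of the components. This is the atomic norm of the union of subspaces \cite{crpw,rrn}, also known as the group lasso \cite{yuanlin,eldar}.

Rao, Recht and Nowak \cite{rrn} show that for mutually orthogonal subspaces this decoder recovers a fixed signal from about
\[
k\big(\sqrt{2\log(M-k)}+\sqrt B\big)^2+kB
\]
Gaussian measurements. Their bound for other arrangements grows as the subspaces become aligned, and they argue that perpendicular subspaces are the easiest case. For large $B$ the displayed bound is about $2kB$. To recover all signals with one Gaussian matrix, the known bound is about $4kB$ \cite{stojnic09}. In both cases convex recovery pays a factor of two, which suggests a question:

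\begin{quote}
\emph{Are perpendicular subspaces with Gaussian measurements really the easiest case? Or does some other arrangement, or some other matrix, let the atomic norm avoid the factor of two?}
\end{quote}

There are reasons to expect that design helps. For nonnegative sparse vectors, convex recovery with a Vandermonde matrix essentially matches exhaustive search \cite{dt}. The same happens in our problem when $k=1$. If $a_1,\dots,a_M$ are pairwise nonparallel unit vectors in the plane, the matrix with blocks $a_j\otimes I_B$ recovers every signal from $2B$ measurements. We show that this advantage disappears as $k$ grows.

\subsection{Prior Work}

For Gaussian matrices the problem is well studied. Stojnic, Parvaresh and Hassibi \cite{sph} gave the null space characterization of recovery and analyzed long blocks. With $\rho=k/M$, Stojnic \cite{stojnic09} found that as $B\to\infty$, $(2-\rho)kB$ measurements suffice for one signal and $4(1-\rho)kB$ suffice for all signals. He proved a converse for one signal in \cite{stojnic13}. That converse relies on the Gaussian distribution and does not apply to designed matrices.

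Lower bounds for all matrices have come from volume arguments. Linial and Novik \cite{ln} and Foucart, Pajor, Rauhut and Ullrich \cite{fpru} treat $B=1$. For blocks, Ayaz, Dirksen and Rauhut \cite{adr} show that order $kB+k\log(M/k)$ measurements are necessary; see also \cite{du}. These results determine the order but not the constant. The best coefficient of $kB$ that we know from earlier work is $2$, which follows from injectivity and holds for every decoder.

Our proofs borrow several ideas. The leave-one-out resolvent identity is the classical route to the Marchenko--Pastur law \cite{bs}. We use it to prove an inequality for all matrices, in the spirit of the Alon--Boppana theorem \cite{nilli} and its weighted version \cite{st}. Haikin, Gavish, Mixon and Zamir \cite{hgmz} study related extremal properties of the spectra of random subframes. We use second order optimality on a product of spheres as in \cite{bvb}. The decoupling step adapts the entropy proof of the regularity lemma \cite{tao} and the conditioning argument of \cite{rt}.

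\subsection{Our contributions}

Let $n$ be the number of measurements. The following statements hold for every arrangement of the subspaces and every measurement matrix.

\begin{enumerate}
\item If the group lasso recovers all signals, then $n\ge(4-o(1))kB$ as $k\to\infty$ and $M/k\to\infty$, uniformly in $B$ (Theorem \ref{thm:main}). This is our main result.
\item The same holds for every convex regularizer with the symmetries of the model (Corollary \ref{cor:sym}).
\item If the group lasso recovers a random signal with probability tending to one, then $n\ge(2-\rho-o(1))kB$ as $k\to\infty$, for every $\rho$ (Theorem \ref{thm:typ}).
\item Under the $\ell_2$ null space property, which is the usual hypothesis for approximately sparse signals, $n\ge(4-19/\sqrt k)(1-\rho)kB$ for every $\rho\le1/2$ (Theorem \ref{thm:l2}).
\end{enumerate}
Perpendicular subspaces with Gaussian measurements match all of these bounds when $B/\log(M/k)\to\infty$.

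Section \ref{sec:setup} sets up the problem. Section \ref{sec:main} proves the main result and states the matching upper bounds. Sections \ref{sec:typ} and \ref{sec:approx} treat random and approximately sparse signals, and Section \ref{sec:conc} lists what remains open. The lemmas are proved in the appendices.

\section{The Union of Subspaces Model}\label{sec:setup}

\subsection{Notations}

Throughout, $1\le k\le M/2$ and $\rho=k/M$. A vector $z\in\R^{MB}$ has blocks $z_1,\dots,z_M\in\R^B$, and is \emph{$k$-sparse} if at most $k$ blocks are nonzero. Its \emph{active set} is $J=\{i:z_i\ne0\}$, and its \emph{directions} are $s_i=z_i/\|z_i\|$ for $i\in J$. A matrix $A\in\R^{n\times MB}$ has blocks $A_j\in\R^{n\times B}$. We write $A_J$ and $z_J$ for the restrictions to the blocks in $J$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Mutual information is $\I(\cdot\,;\cdot)$, and logarithms are natural. The constant $C$ and the constants in $O(\cdot)$ are absolute.

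If two real symmetric matrices $X,X'$ differ by a matrix of rank $r$, their resolvents differ by a matrix of rank at most $r$. So, if $\zeta\in\mathbb C$ is at distance at least $\eta$ from both spectra,
\begin{equation}\label{eq:rank}
\|(\zeta-X)^{-1}-(\zeta-X')^{-1}\|_*\le 2r/\eta .
\end{equation}

\subsection{The Atomic Norm}

Let $K=[K_1\cdots K_M]$ collect orthonormal bases of the subspaces. The atomic norm of \cite{rrn} is $\|x\|_{\mathcal A}=\min\{\sum_j\|z_j\|:x=Kz\}$. Suppose we measure $x^\star=Kz^\star$ with a matrix $\Phi$, and put $A=\Phi K$. Minimizing the atomic norm subject to the measurements amounts to solving
\begin{equation}\label{eq:prog}
\min_z\ \sum_{j=1}^M\|z_j\|\quad\text{subject to}\quad Az=Az^\star .
\end{equation}
We say that $A$ \emph{recovers} $z^\star$ if $z^\star$ is the unique solution. For linearly independent subspaces this is the same as recovering $x^\star$. For dependent subspaces it also asks that the components of $x^\star$ be identified. Some such requirement is needed, since otherwise all the subspaces could coincide.

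The arrangement and the measurements enter only through $A$, so we prove our lower bounds for an arbitrary $A$. Recovery depends only on $\ker A$. We may therefore delete dependent rows and multiply $A$ on the left by an invertible matrix. By \emph{perpendicular} subspaces we always mean mutually orthogonal ones, for which we may take $K=I$.

\subsection{Conditions for Exact Recovery}

If $z^\star$ solves \eqref{eq:prog}, the optimality conditions provide a vector $u\in\R^n$ with
\begin{equation}\label{eq:cert}
A_i^Tu=s_i\ \text{ for } i\in J,\qquad \|A_j^Tu\|\le1\ \text{ for all } j .
\end{equation}
We also use three known results.

\begin{proposition}[\cite{sph}]\label{prop:nsp}
A matrix $A$ recovers every $k$-sparse vector if and only if $\sum_{i\in J}\|h_i\|<\sum_{j\notin J}\|h_j\|$ for all nonzero $h\in\ker A$ and all $J$ of size $k$.
\end{proposition}

\begin{proposition}[\cite{fpru}, Lemma 2.4]\label{prop:vol}
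Let $D\in\R^{n\times M}$ and let $s<M/2$ be a positive integer. If every $x$ with at most $2s$ nonzero entries minimizes $\|x'\|_1$ subject to $Dx'=Dx$, then $n\ge s\log(M/(4s))/\log 9$.
\end{proposition}

\begin{proposition}[Gordon; see \cite{tropp}, Proposition 3.3]\label{prop:gordon}
Let $\Omega$ be a set of unit vectors, and let $\omega(\Omega)=\E\sup_{h\in\Omega}\langle g,h\rangle$ for a standard Gaussian vector $g$. If $t\ge0$ and $\sqrt{n-1}>\omega(\Omega)+t$, then the kernel of a standard Gaussian matrix with $n$ rows misses $\Omega$ with probability at least $1-e^{-t^2/2}$.
\end{proposition}

\section{A Lower Bound for Recovering Every Signal}\label{sec:main}

\begin{theorem}\label{thm:main}
If $A\in\R^{n\times MB}$ recovers every $k$-sparse vector, then
\[
n\ \ge\ \Big(4-Ck^{-1/8}-C\big(\log(M/k)\big)^{-1/31}\Big)\,kB .
\]
\end{theorem}

The proof uses three lemmas. The first turns the certificates \eqref{eq:cert} into a spectral condition. The price is one weight and one lost direction in each block.

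\begin{lemma}\label{lem:weights}
Suppose $A$ recovers every $k$-sparse vector. Let $H\succ0$ satisfy $u^THu\le\beta$ whenever $\max_j\|A_j^Tu\|\le1$. For every $J$ with $|J|\le k$ there are weights $\pi_i>0$ and unit vectors $s_i\in\R^B$, $i\in J$, such that $\sum_{i\in J}\pi_i\le\beta$ and
\[
\Big\|\sum_{i\in J}H^{-1/2}A_iv_i\Big\|^2\ \ge\ \sum_{i\in J}\frac{\|v_i\|^2}{\pi_i}
\qquad\text{whenever } v_i\perp s_i \text{ for all } i\in J.
\]
\end{lemma}

The second lemma is the source of the constant $4$. Given real matrices $Z_1,\dots,Z_m$ with $n$ rows and a number $b\ge0$, write $Z=[Z_1\cdots Z_m]$, $X=ZZ^T$ and $X_{-i}=X-Z_iZ_i^T$, and define
\begin{equation}\label{eq:Delta}
\Delta_b(\zeta,Z)=\sum_{i=1}^m\tr\big[Z_i^T(\zeta-X_{-i})^{-1}Z_i\big]-b\,\tr(\zeta-X)^{-1}.
\end{equation}

\begin{lemma}\label{lem:cavity}
\textup{(a)} Suppose $Z$ has $N$ columns and $Z^TZ\succeq I$. Let $0<\lambda<1$ and $a=b/\lambda$. Then
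\[
\Delta_b(\lambda,Z)\ \ge\ (1+\sqrt a)^2N-an .
\]
\textup{(b)} Let $Z,Z'$ have blocks of the same sizes, with $\rank(Z_i-Z_i')\le1$ and $\|Z_i\|^2,\|Z_i'\|^2\le\kappa$ for all $i$. If $b\le2$, $|\zeta|\le1$ and $\operatorname{Im}\zeta=\eta>0$, then
\[
|\Delta_b(\zeta,Z)-\Delta_b(\zeta,Z')|\ \le\ 12\,m\,(1+\kappa/\eta)^2/\eta .
\]
\end{lemma}

The third lemma holds for every matrix. It provides a way to sample blocks so that a bounded amount of information about a block reveals almost nothing about its second moment.

\begin{lemma}\label{lem:homog}
Suppose $\frac1M\sum_jA_jA_j^T=I$, and let $1/\eps\ge2$ be an integer. There are a probability distribution $\mu$ on $\{1,\dots,M\}$, orthogonal projections $P_j$ on $\R^B$, and a matrix $H\succ0$ with the following properties. Put $Q_j=H^{-1/2}A_jP_j$ and $S=\sum_j\mu_jQ_jQ_j^T$.
\begin{enumerate}
\item[\textup{(a)}] $u^THu\le1+\eps$ whenever $\max_j\|A_j^Tu\|\le1$.
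\item[\textup{(b)}] $\sum_j\mu_j\log(M\mu_j)\le2\eps^{-22}$ and $\sum_j\mu_j\dim\ker P_j\le2\eps B$.
\item[\textup{(c)}] $\|Q_j\|^2\le\eps^{-3}n/B$ whenever $\mu_j>0$.
\item[\textup{(d)}] $S\preceq I$ and $\tr(S-S^2)\le2\eps^2n$.
\item[\textup{(e)}] If $j$ has law $\mu$ and $U$ is any random variable with finitely many values, then
\[
\E\,\big\|\E[Q_jQ_j^T\mid U]-S\big\|_*\le2\eps^{10}n\sqrt{\I(j;U)} .
\]
\end{enumerate}
\end{lemma}

The lemmas are proved in Appendices \ref{app:weights}, \ref{app:cavity} and \ref{app:homog}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Intuition.} Normalize $A$ so that a random block satisfies $\E A_jA_j^T=I$, and draw $k$ blocks. Suppose that Lemma \ref{lem:weights}, with $H=I$, returned the weights $\pi_i=1/k$, and ignore the lost directions. The sampled blocks divided by $\sqrt k$ would then satisfy $Z^TZ\succeq I$. Each $Z_i$ is independent of $X_{-i}$, so the two terms of $\Delta_1$ would nearly cancel in expectation. Lemma \ref{lem:cavity}(a), with $\lambda$ close to $1$, would then give $4kB-n\le o(kB)$. The difficulty is that the true weights depend on the whole sample, which destroys the independence. However, after rounding they carry a bounded number of bits per block, and Lemma \ref{lem:homog} makes that much dependence harmless.

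\medskip\noindent\emph{Step 1: reductions.} By choosing $C$ large, it suffices to prove $n\ge(4-O(\eps))kB$ whenever
\[
1/\eps\ge30\text{ is an integer},\qquad k\ge\eps^{-8},\qquad \log(M/k)\ge\eps^{-31}.
\]
Apply Proposition \ref{prop:vol}, with $s=\lfloor k/2\rfloor$, to the matrix formed by the first column of each block. It gives $n\ge\frac k7\log\frac M{2k}\ge4k\eps^{-30}$, which settles the case $B\le\eps^{-30}$. We may therefore assume
\[
B\ge\eps^{-30},\qquad kB\le n\le4kB,\qquad \frac1M\sum_jA_jA_j^T=I .
\]
Here $n\ge kB$ because, by \eqref{eq:cert}, every $A_J^T$ with $|J|=k$ is onto. Take $\mu,P_j,H,Q_j,S$ from Lemma \ref{lem:homog}. For each $J$ with $|J|\le k$, fix one choice of the weights and vectors in Lemma \ref{lem:weights}, with $\beta=1+\eps$.

\medskip\noindent\emph{Step 2: sampling and rounding.} Draw $j_1,\dots,j_k$ independently from $\mu$, and let $J$ be the set of indices drawn exactly once. Define weights $w=(w_1,\dots,w_k)$ as follows.
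\begin{itemize}
\item If $j_i\notin J$, put $w_i=0$.
\item If $j_i\in J$, round $\pi_{j_i}$ up to a multiple of $\eps/k$. Let $w_i$ be the result if it is at most $1/(\eps k)$, and put $w_i=0$ otherwise.
\end{itemize}
The rounded weights sum to at most $1+2\eps\le2$, so the second rule discards at most $2\eps k$ positions.

The first rule discards a given position with probability at most $\sum_j\mu_j\min(1,k\mu_j)$. The indices with $\mu_j\le(kM)^{-1/2}$ contribute at most $\sqrt{k/M}$ to this sum. The other indices have $\log(M\mu_j)\ge\frac12\log(M/k)$. Since $\mu_j\log(M\mu_j)\ge-1/M$ for every $j$, Lemma \ref{lem:homog}(b) bounds their total mass by $2(2\eps^{-22}+1)/\log(M/k)$. The probability is therefore at most $\eps$, and
\begin{equation}\label{eq:discard}
\E\,\#\{i:w_i=0\}\le3\eps k .
\end{equation}

Each $w_i$ takes at most $\eps^{-2}+1$ values, so $w$ has entropy at most $k/\eps$. By the chain rule,
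\[
\sum_{m=1}^k\I(j_m;w\mid j_1,\dots,j_{m-1})\le k/\eps .
\]
Fix an $m$ with $(1-\eps)k<m\le k$ whose term is at most $\eps^{-2}$. For $i\le m$, let $U_i$ consist of $w$ and all the $j_l$ with $l\le m$, $l\neq i$. The samples are independent, so $\I(j_m;U_m)\le\eps^{-2}$. Permuting the samples permutes $w$ in the same way, so $\I(j_i;U_i)\le\eps^{-2}$ for every $i\le m$. By Lemma \ref{lem:homog}(e), the matrices $S_i=\E[Q_{j_i}Q_{j_i}^T\mid U_i]$ satisfy
\begin{equation}\label{eq:decouple}
\E\|S_i-S\|_*\le2\eps^9n,\qquad\text{and hence}\qquad \E\sum_{i\le m}w_i\|S_i-S\|_*\le2\eps^8n .
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound on $\Delta$.} From now on $i$ ranges over $1,\dots,m$. Let $R_i$ be the orthogonal projection onto $\operatorname{range}(P_{j_i})\cap s_{j_i}^\perp$ if $w_i>0$, and let $R_i=0$ otherwise. Put
\[
Z_i=\sqrt{w_i}\,Q_{j_i},\qquad Z_i'=Z_iR_i,\qquad N=\sum_i\rank R_i,\qquad b=\sum_iw_i\le1+2\eps ,
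\]
and form $X,X_{-i}$ from $Z$ and $X',X'_{-i}$ from $Z'$. By Lemma \ref{lem:homog}(c), $\|Z_i'\|^2\le\|Z_i\|^2\le4\eps^{-4}$. When $w_i>0$, $P_{j_i}-R_i$ is a projection of rank at most one. Hence $\rank(Z_i-Z_i')\le1$, and $X-X'$ is positive semidefinite of rank at most $k$. By \eqref{eq:discard} and Lemma \ref{lem:homog}(b),
\begin{equation}\label{eq:N}
N\le kB,\qquad \E(kB-N)\le\eps kB+3\eps kB+2\eps kB+k\le7\eps kB .
\end{equation}

Restrict each $Z_i'$ to the range of $R_i$. This does not change $\Delta_b(\cdot,Z')$, and it leaves a matrix with $N$ columns. By Lemma \ref{lem:weights}, its Gram matrix is at least $I$, because each nonzero $w_i$ is at least $\pi_{j_i}$. In particular, the spectra of $X'$ and of every $X'_{-i}$ lie in $\{0\}\cup[1,\infty)$.

Put $\lambda=1-\eps$, $\zeta=\lambda+\eps^7\sqrt{-1}$ and $a=b/\lambda\le1+4\eps$. Then
\begin{align}
(1+\sqrt a)^2N-an
&\stackrel{(i)}{\le}\Delta_b(\lambda,Z')\notag\\
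&\stackrel{(ii)}{\le}\re\Delta_b(\zeta,Z')+\eps^5(4\eps^{-4}kB+2n)\notag\\
&\stackrel{(iii)}{\le}\re\Delta_b(\zeta,Z)+O(\eps kB).\label{eq:lower}
\end{align}
Here (i) is Lemma \ref{lem:cavity}(a). For (ii), both $\lambda$ and $\zeta$ are at distance at least $\eps$ from $\{0\}\cup[1,\infty)$, so each resolvent changes by at most $\eps^7/\eps^2$ in operator norm. For (iii), the error in Lemma \ref{lem:cavity}(b) is $O(\eps^{-29}k)$, and $B\ge\eps^{-30}$.

\medskip\noindent\emph{Step 4: an upper bound on $\Delta$.} Both $w_i$ and $X_{-i}$ are functions of $U_i$. Therefore
\begin{align}
\E\re\Delta_b(\zeta,Z)
&=\E\re\Big(\sum_iw_i\tr\big[S_i(\zeta-X_{-i})^{-1}\big]-b\tr(\zeta-X)^{-1}\Big)\notag\\
&\stackrel{(iv)}{\le}\E\re\Big(\sum_iw_i\tr\big[S(\zeta-X_{-i})^{-1}\big]-b\tr(\zeta-X)^{-1}\Big)+2\eps n\notag\\
&\stackrel{(v)}{\le}\E\Big(b\,\tr\big[(I-S)\re(X'-\zeta)^{-1}\big]\Big)+O(\eps kB)\notag\\
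&\stackrel{(vi)}{\le}\frac2\eps\,\E\tr\big[(I-S)X\big]+O(\eps kB)
\ \stackrel{(vii)}{=}\ O(\eps kB).\label{eq:upper}
\end{align}
Inequality (iv) uses \eqref{eq:decouple} and $\|(\zeta-X_{-i})^{-1}\|\le\eps^{-7}$. In (v) we replace $X_{-i}$ and $X$ by $X'$. These are changes of rank at most $B+k$, so by \eqref{eq:rank} they cost $O((B+k)\eps^{-7})=O(\eps kB)$ in total. For (vi), the spectrum of $X'$ lies in $\{0\}\cup[1,\infty)$, so $\re(X'-\zeta)^{-1}\preceq X'/\eps\preceq X/\eps$; also $I-S\succeq0$. For (vii), Lemma \ref{lem:homog}(d) and \eqref{eq:decouple} give
\[
\E\tr[(I-S)X]=\E\sum_iw_i\tr[(I-S)S_i]\le2\tr(S-S^2)+2\eps^8n\le6\eps^2n .
\]

\medskip\noindent\emph{Step 5: conclusion.} Put $\tau=n/(kB)\in[1,4]$. Combining \eqref{eq:N}, \eqref{eq:lower} and \eqref{eq:upper} gives
\[
\E\big[(1+\sqrt a)^2-a\tau\big]\le O(\eps).
\]
If $0\le a\le1$, the quantity in brackets is at least $1+(3-\tau)a\ge\min(1,4-\tau)\ge(4-\tau)/3$. If $1\le a\le1+4\eps$, it is at least $4-\tau-16\eps$. Hence $4-\tau\le O(\eps)$.
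\end{proof}

\subsection{Remarks}

\begin{enumerate}
\item The theorem makes no assumption on coherence, conditioning or normalization. Reweighting the blocks, or using a different ellipsoidal norm on each, amounts to changing $A$ and so cannot help. Blocks of unequal dimensions, all at least $B$, are covered by deleting columns.
\item The error terms are not optimized, but neither can be dropped. The example in the introduction has $k=1$ and $n=2B$, and Gaussian matrices achieve $4(1-\rho)kB$ at fixed $\rho$.
\item The proof uses only that every $k$-sparse vector is a minimizer, that is, condition \eqref{eq:cert}. So the theorem has a geometric form. Take the convex hull of $M$ centered $B$-dimensional ellipsoids in $\R^n$. If any $k$ points on the relative boundaries of $k$ different ellipsoids lie on a common proper face, then $n\ge(4-o(1))kB$. For $B=1$ this is the neighborliness problem of \cite{ln}.
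\end{enumerate}

\subsection{Other Convex Regularizers}

\begin{corollary}\label{cor:sym}
Let $f:\R^{MB}\to\R$ be convex, and invariant under permutations of the blocks and under orthogonal maps within each block. If every $k$-sparse $z^\star$ is the unique minimizer of $f(z)$ subject to $Az=Az^\star$, then the bound of Theorem \ref{thm:main} holds.
\end{corollary}

\begin{proof}
We verify the condition of Proposition \ref{prop:nsp}. Suppose it fails for some nonzero $h\in\ker A$. Then it fails when $J$ indexes the $k$ largest blocks of $h$. Write $h=z^\star-z$, with $z^\star$ supported on $J$ and $z$ supported off $J$, so that $Az=Az^\star$. No block of $z$ is longer than any block of $z^\star$ in $J$, and $\sum_j\|z_j\|\le\sum_j\|z_j^\star\|$. So the block norms of $z$ are weakly majorized by those of $z^\star$. The function $(t_1,\dots,t_M)\mapsto f(t_1e_1,\dots,t_Me_1)$ is convex, symmetric and even in each variable. Such a function is monotone under weak majorization of nonnegative vectors \cite{moa}. Hence $f(z)\le f(z^\star)$, which contradicts uniqueness.
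\end{proof}

\subsection{Perpendicular Subspaces}

The next proposition is a finite sample form of the Gaussian bounds in \cite{stojnic09}. We include a proof in Appendix \ref{app:gauss} because we need $\rho$ to vary with $B$.

\begin{proposition}\label{prop:gauss}
Let $A\in\R^{n\times MB}$ be standard Gaussian, let $t\ge0$, and put $\bar B=(\sqrt B+\sqrt{2\log(M/k)}+1)^2$. Each of the following conclusions holds with probability at least $1-e^{-t^2/2}$.
\begin{enumerate}
\item[\textup{(a)}] If $\sqrt{n-1}>\sqrt{4(1-\rho)k\bar B}+t$, then
\begin{equation}\label{eq:l2nsp}
\sqrt k\,\|h_J\|<\sum_{j\notin J}\|h_j\|\qquad\text{for all nonzero } h\in\ker A\text{ and all } |J|=k .
\end{equation}
In particular, $A$ recovers every $k$-sparse vector.
\item[\textup{(b)}] If $\sqrt{n-1}>\sqrt{(2-\rho)k\bar B}+t$, then $A$ recovers a given vector with $k$ nonzero blocks.
\end{enumerate}
\end{proposition}

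Together with Theorem \ref{thm:main}, this determines the optimum over all designs.

\begin{corollary}
Suppose that $k$, $M/k$ and $B/\log(M/k)$ all tend to infinity. Then the least $n$ for which some $A\in\R^{n\times MB}$ recovers every $k$-sparse vector is $(4+o(1))kB$.
\end{corollary}

\section{Recovering a Typical Signal}\label{sec:typ}

We now turn to the setting of \cite{rrn}, where only one signal has to be recovered. To keep the matrix from being tailored to the signal, we draw the signal at random. Its active set $J$ is uniform among the sets of size $k$, and its directions are independent and uniform on the unit sphere of $\R^B$. The norms of the active blocks are arbitrary positive numbers.

\begin{theorem}\label{thm:typ}
If $A\in\R^{n\times MB}$ recovers this random signal with probability at least $1-\delta$, where $\delta<1/3$, then
\[
n\ \ge\ (k-1)B+\big(1-\sqrt{3\delta}\big)\Big(1-\frac{k-1}M\Big)kB .
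\]
\end{theorem}

\begin{proof}
Normalize so that $AA^T=I$. Let $\delta_J$ be the probability of failure given $J$, and first suppose that $\delta_J<1/3$.

The matrix $A_J$ is then injective. Indeed, if $A_Jv=0$, then \eqref{eq:cert} forces $\langle v,s\rangle=0$ whenever recovery succeeds, and for $v\ne0$ this event has probability at most $1/2$. Some $J$ has $\delta_J<1/3$, so $n\ge kB$.

Put $\Gamma=A_J^TA_J$ and $\xi=s^T\Gamma^{-1}s=\min\{\|u\|^2:A_J^Tu=s\}$. A certificate \eqref{eq:cert} has $\|u\|^2=\sum_j\|A_j^Tu\|^2\le M$, so $\xi\le M$ on success. Given $J$, we have $\E\xi=\tr\Gamma^{-1}/B$. A linear form in $s$ is a sum of independent symmetric variables of kurtosis $3B/(B+2)$, so its kurtosis is at most $3$. Since $\xi$ is a sum of squares of linear forms, Minkowski's inequality gives $\E\xi^2\le3(\E\xi)^2$. By Cauchy--Schwarz, $\E\xi\le M+\sqrt{3\delta_J}\,\E\xi$, that is,
\[
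\big(1-\sqrt{3\delta_J}\big)\tr\Gamma^{-1}\le MB .
\]

For $i\in J$, let $\Pi_i$ be the orthogonal projection onto the orthogonal complement of the range of $A_{J\setminus i}$. Put $d_i=\|\Pi_iA_i\|_F^2$ if $A_{J\setminus i}$ is injective, and $d_i=0$ otherwise. The $i$th diagonal block of $\Gamma^{-1}$ is $(A_i^T\Pi_iA_i)^{-1}$. The inequality between arithmetic and harmonic means gives
\[
\sum_{i\in J}d_i\ \ge\ \frac{(kB)^2}{\tr\Gamma^{-1}}\ \ge\ \frac{k^2B}M\big(1-\sqrt{3\delta_J}\big).
\]
The inequality between the outer terms also holds when $\delta_J\ge1/3$, since its right side is then at most zero.

Now average over $J$ and a uniform $i\in J$. Given $J\setminus i$, the index $i$ is uniform among the remaining $M-k+1$ indices. Since $AA^T=I$, the sum of $d_i$ over these choices is either $\tr\Pi_i=n-(k-1)B$ or zero. With Jensen's inequality this gives
\[
k\,\frac{n-(k-1)B}{M-k+1}\ \ge\ \frac{k^2B}M\big(1-\sqrt{3\delta}\big).\qedhere
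\]
\end{proof}

The theorem also applies to a random matrix independent of the signal, since some realization does at least as well as the average. Take $\delta=1/k$, and let $k$ and $B/\log(M/k)$ tend to infinity. Theorem \ref{thm:typ} and Proposition \ref{prop:gauss}(b) then show that the least possible $n$ is $(2-\rho+o(1))kB$. For large subspaces and $k\ll M$, the perpendicular bound of \cite{rrn} is therefore asymptotically optimal among all arrangements and all matrices.

\section{Approximately Sparse Signals}\label{sec:approx}

Euclidean error bounds for approximately sparse signals are usually derived from the $\ell_2$ null space property \cite[Chapter 4]{fr}. This is \eqref{eq:l2nsp} with a constant smaller than one on the right side. Under this property all the weights can be taken equal. No decoupling is then needed, and we obtain the sharp constant at every $\rho$.

\begin{theorem}\label{thm:l2}
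If $A\in\R^{n\times MB}$ satisfies \eqref{eq:l2nsp}, then $n\ge(4-19/\sqrt k)(1-\rho)kB$.
\end{theorem}

\begin{proof}
We may assume $k\ge4$, $n\le4kB$ and $AA^T=I$. By \eqref{eq:l2nsp} and Cauchy--Schwarz, every $h\in\ker A$ has $k\|h_J\|^2\le(M-k)\|h_{J^c}\|^2$, that is, $\|h_J\|^2\le(1-\rho)\|h\|^2$. Since $I-A^TA$ is the projection onto $\ker A$, this says that $A_J^TA_J\succeq\rho I$ for all $|J|=k$.

Draw $j_1,\dots,j_k$ uniformly without replacement, and put $Z_i=A_{j_i}/\sqrt\rho$, so that $Z^TZ\succeq I$. Let $\eps=k^{-1/2}$ and $\lambda=1-\eps$. Given the other indices, $Z_iZ_i^T$ has mean $(\rho^{-1}I-X_{-i})/(M-k+1)$. Hence
\[
\E\sum_i\tr\big[Z_i^T(\lambda-X_{-i})^{-1}Z_i\big]=\frac{kn}{M-k+1}+b\,\E\tr(\lambda-X_{-1})^{-1},
\qquad b=\frac{M-k\lambda}{M-k+1}.
\]
Here $1\le b\le1+\eps$, so $1\le b/\lambda\le1+4\eps$. By \eqref{eq:rank}, replacing $X_{-1}$ by $X$ changes the right side by at most $2bB/\eps\le3\eps kB$. Lemma \ref{lem:cavity}(a) now gives
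\[
4kB-(1+4\eps)n\ \le\ \E\Delta_b(\lambda,Z)\ \le\ \frac{\rho}{1-\rho}\,n+3\eps kB .
\]
Since $4\eps n\le16\eps kB$, this rearranges to the claim.
\end{proof}

By Proposition \ref{prop:gauss}(a), this bound is asymptotically attained as $k$ and $B/\log(M/k)$ grow.

\section{Conclusions and Discussion}\label{sec:conc}

When the subspaces are large and $1\ll k\ll M$, atomic norm minimization needs twice as many measurements as exhaustive search, both for one signal and for all signals. No choice of angles, weights or measurement matrix reduces this factor, and perpendicular subspaces with Gaussian measurements attain it.

Two questions remain open. At fixed $\rho$, we proved the bound $4(1-\rho)kB$ only under \eqref{eq:l2nsp}. We do not know whether exact recovery alone implies it, because the decoupling argument needs $M/k$ to be large. Also, although our lower bounds hold for every $B$, we match them only when $B\gg\log(M/k)$. We do not determine the optimal constant when $B$ and $\log(M/k)$ are comparable.

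\section{Appendices}

\subsection{Proof of Lemma \ref{lem:weights}}\label{app:weights}

Assume $J$ is nonempty. By \eqref{eq:cert}, the range of $A_J^T$ contains the whole product of unit spheres, so $\Gamma=A_J^TH^{-1}A_J$ is invertible. For every $s$ in that product,
\[
s^T\Gamma^{-1}s=\min\{u^THu:A_J^Tu=s\}\le\beta .
\]
Let $s$ maximize the left side. By Lagrange multipliers, $\Gamma^{-1}s=\Lambda s$, where $\Lambda$ is block diagonal with blocks $\pi_iI_B$. Thus $\sum_i\pi_i=s^T\Gamma^{-1}s\le\beta$.

Any $s'$ in the product of spheres has $s'^T\Lambda s'=\sum_i\pi_i\ge s'^T\Gamma^{-1}s'$. Since $(\Lambda-\Gamma^{-1})s=0$, it follows that
\[
(s'-s)^T(\Lambda-\Gamma^{-1})(s'-s)\ge0 .
\]
Flipping the sign of the single block $s_i$ shows that $\pi_i>0$. Letting $s'$ tend to $s$ shows that $v^T\Gamma^{-1}v\le v^T\Lambda v$ on the tangent space $\{v:v_i\perp s_i\text{ for all }i\}$. This space is invariant under $\Lambda^{-1}$. For $v$ in it, Cauchy--Schwarz therefore gives
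\[
(v^T\Lambda^{-1}v)^2\le(v^T\Gamma v)\,(v^T\Lambda^{-1}\Gamma^{-1}\Lambda^{-1}v)\le(v^T\Gamma v)\,(v^T\Lambda^{-1}v).
\]
Hence $v^T\Gamma v\ge v^T\Lambda^{-1}v$, as claimed. \qed

\subsection{Proof of Lemma \ref{lem:cavity}}\label{app:cavity}

Put $Y=Z^TZ$ and $\Psi_i=Z_i^T(\zeta-X_{-i})^{-1}Z_i$. In $\zeta-Y$, the Schur complement on block $i$ is
\[
\zeta-Z_i^T\big[I+X_{-i}(\zeta-X_{-i})^{-1}\big]Z_i=\zeta(I-\Psi_i).
\]
Therefore
\begin{equation}\label{eq:schur}
\big[\zeta(\zeta-Y)^{-1}\big]_{ii}=(I-\Psi_i)^{-1}.
\end{equation}
This is valid for nonreal $\zeta$, and for $\zeta\in(0,1)$ when $Y\succeq I$.

(a) Let $G=\lambda(Y-\lambda)^{-1}\succ0$. By \eqref{eq:schur} with $\zeta=\lambda$, we have $\Psi_i=I+(G_{ii})^{-1}$. The eigenvalues of $X$ are those of $Y$ together with $n-N$ zeros, so $\lambda\tr(\lambda-X)^{-1}=n-N-\tr G$. Hence
\[
\Delta_b(\lambda,Z)=N+\sum_i\tr\big[(G_{ii})^{-1}+aG_{ii}\big]-a(n-N).
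\]
Since $1/x+ax\ge2\sqrt a$ for $x>0$, the sum is at least $2\sqrt a\,N$.

(b) Define $Y'$ and $\Psi_i'$ from $Z'$, and let $D=\zeta(\zeta-Y)^{-1}-\zeta(\zeta-Y')^{-1}$. Both $Y-Y'$ and $X-X'$ have rank at most $2m$. By \eqref{eq:rank}, $\sum_i\|D_{ii}\|_*\le\|D\|_*\le4m/\eta$. By \eqref{eq:schur},
\[
\Psi_i-\Psi_i'=(I-\Psi_i)\,D_{ii}\,(I-\Psi_i'),
\]
and the outer factors have norm at most $1+\kappa/\eta$. So the first term of \eqref{eq:Delta} changes by at most $4m(1+\kappa/\eta)^2/\eta$. By \eqref{eq:rank}, the second changes by at most $8m/\eta$. \qed

\subsection{Proof of Lemma \ref{lem:homog}}\label{app:homog}

Let $T=\eps^{-2}$ and $\delta_0=4^{-T}$. For a distribution $\mu$ and orthogonal projections $P=(P_j)$, put $\Sigma=\sum_j\mu_jA_jP_jA_j^T$ and
\[
\F(\mu,P)=\frac1n\log\det(\Sigma+\delta_0I)+\eps^{20}\sum_j\mu_j\log(M\mu_j)+\frac{\eps^{-3}}B\sum_j\mu_j\,(B-\tr P_j).
\]
This is a continuous function on a compact set. Let $(\mu,P)$ minimize it, and put $H_0=\Sigma+\delta_0I$.

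\emph{Choice of $H$, and parts (a) and (d).} For $x\ge0$ and $\delta>0$,
\[
\frac{\delta x}{(x+\delta)^2}\le2\Big(\frac x{x+\delta/2}-\frac x{x+\delta}\Big).
\]
Summed over the $T$ values $\delta=2^{-T-1},\dots,2^{-2T}$, the right side telescopes to at most $2$. So one of these values has $\tr[\delta\Sigma(\Sigma+\delta I)^{-2}]\le2n/T$. Take $H=\Sigma+\delta I$ for this $\delta$. Then $S=\Sigma(\Sigma+\delta I)^{-1}$, which proves (d). If $\max_j\|A_j^Tu\|\le1$, then $u^T\Sigma u\le1$ and $\|u\|^2=\frac1M\sum_j\|A_j^Tu\|^2\le1$. Since $\delta\le\eps$, this proves (a).

Since $\delta\ge\delta_0$, the matrix $H^{-1/2}H_0^{1/2}$ is a contraction. It is therefore enough to prove (c) and (e) with $H_0$ in place of $H$.

\emph{Part (b).} The uniform distribution with all $P_j=I$ has $\F=\log(1+\delta_0)$. The first term of $\F$ is always at least $\log\delta_0$, and the other two terms are nonnegative. So each of those two terms is at most $\log(1+4^T)\le2\eps^{-2}$.

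\emph{Part (c).} Let $v$ be a unit vector in the range of $P_j$, and replace $P_j$ by $P_j-vv^T$. By concavity of $\log\det$, the change in $\F$ is at most
\[
-\frac{\mu_j}n\|H_0^{-1/2}A_jv\|^2+\frac{\eps^{-3}\mu_j}B .
\]
By minimality this is nonnegative, which gives (c).

\emph{Part (e).} Let $\mu_U$ be the conditional law of $j$ given $U$, and let $\Sigma_U$ be the matrix $\Sigma$ formed from $(\mu_U,P)$. Put $W=H_0^{-1/2}(\Sigma_U+\delta_0I)H_0^{-1/2}$, so that $\E W=I$. We must bound $\E\|W-I\|_*$.

By minimality, $\E\F(\mu_U,P)\ge\F(\mu,P)$. In passing from $\mu$ to $\mu_U$, the third term of $\F$ is unchanged on average, and the second increases on average by $\eps^{20}\I(j;U)$. Hence
\[
\E\big[\tr W-n-\log\det W\big]=-\E\log\det W\le\eps^{20}n\,\I(j;U).
\]
For $x>0$ we have $x-1-\log x\ge(\sqrt x-1)^2$ and $|x-1|\le|\sqrt x-1|\sqrt{2x+2}$. Applying these to the eigenvalues of $W$ and using Cauchy--Schwarz gives
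\[
\E\|W-I\|_*\le\sqrt{\eps^{20}n\,\I(j;U)}\,\sqrt{4n},
\]
which is (e). \qed

\subsection{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}

By Proposition \ref{prop:gordon}, it suffices to bound two Gaussian widths. Put $r=\sqrt B+\sqrt{2\log(M/k)}$, so that $\bar B=(r+1)^2$, and let $\xi_j=(\|g_j\|-r)_+$. Gaussian concentration gives $\Pr(\xi_j>x)\le\rho\,e^{-x^2/2}$ for $x\ge0$, so $\E\xi_j^2\le2\rho$.

(a) Let $h$ be a unit vector that violates the inequality in \eqref{eq:l2nsp} for some $J$. Put $x=\sqrt k\|h_J\|$ and $y=\sum_{j\notin J}\|h_j\|$. Then $y\le x$ and $x^2/k+y^2/(M-k)\le1$. Since $\rho\le1/2$, Cauchy--Schwarz gives
\[
\sum_j\|h_j\|\le x+y\le2(1-\rho)x+2\rho y\le2\sqrt{(1-\rho)k}.
\]
Also $\langle g,h\rangle\le r\sum_j\|h_j\|+\|\xi\|$. So the set of such $h$ has width at most $2r\sqrt{(1-\rho)k}+\sqrt{2k}\le\sqrt{4(1-\rho)k\bar B}$. Recovery follows from Proposition \ref{prop:nsp}, because $\sum_{i\in J}\|h_i\|\le\sqrt k\|h_J\|$.

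(b) The vector is recovered if $\ker A$ contains no unit $h$ with $y=\sum_{j\notin J}\|h_j\|\le-\langle s,h_J\rangle$. For such an $h$,
\[
\langle g,h\rangle\le\langle g_J,h_J\rangle+ry+\|\xi_{J^c}\|,\qquad
y\le-(1-\rho)\langle s,h_J\rangle+\rho\sqrt{M-k}\,\|h_{J^c}\| .
\]
Hence $\langle g,h\rangle\le\big(\|g_J-r(1-\rho)s\|^2+r^2\rho^2(M-k)\big)^{1/2}+\|\xi_{J^c}\|$. The first term has mean square $kB+r^2(1-\rho)k\le r^2(2-\rho)k$. The second has mean square at most $2(1-\rho)k\le(2-\rho)k$. So the width is at most $\sqrt{(2-\rho)k\bar B}$. \qed

\end{document}
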